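# A Moment Problem for the $p$-radius of Probability Distributions with a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study which sequences $r_1,r_2,\dots$ are the $p$-radii of a distribution of matrices, of some size, with bounded support and a density in $L^q$ for some $q>1$. We give a complete answer for sequences that converge to a positive limit with error $O(\log p/p)$. This class contains the $p$-radii of the uniform distribution on any convex body. Such a sequence occurs if and only if its error is of exact order $\log p/p$ and $r_p^p$ is strictly log-convex with a polynomial margin. The matrices can then be taken positive. Moreover, the Lyapunov exponent and finitely many non-integer radii can be prescribed at the same time, subject only to strict convexity. As an application, we determine what the integer $p$-radii of such a distribution imply about almost sure stability when the dimension is not fixed.

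## 1. Introduction

The joint spectral radius of a set of matrices is the largest growth rate of products taken from the set [9]. If the factors are drawn independently from a distribution $\mu$, the growth rate of the $L^p$-norm of the product is called the $p$-radius $\rho_{p,\mu}$. It governs the $p$th mean stability of stochastic switched systems. For nonnegative matrices and an integer $p$ it is given by the formula $\rho_{p,\mu}=\rho(E[A^{\otimes p}])^{1/p}$ [13, 15].

Blondel and Nesterov [1] showed, for finite sets leaving a cone invariant, that this sequence converges to the joint spectral radius. Ogura and Martin [14] extended the formula to distributions that leave a cone invariant and are absolutely continuous apart from finitely many atoms. Guivarc'h and Le Page [7] proved it under irreducibility and proximality, and Morris [12] for every distribution with bounded support.

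It is natural to ask which sequences can appear in this limit formula. For $1\times1$ matrices this is the moment problem solved by Hausdorff [8]. In that case the normalized sequence $\rho_{p,\mu}^p$ is completely monotone, and it determines the law of $|A|$. For larger matrices the function $s\mapsto s\log\rho_{s,\mu}$ is convex, and under the hypotheses of [7] it is analytic and strictly convex. We know of no characterization of its integer values. The closest results concern the pressure function of a shift. Kucherenko and Quas [10] showed that it is essentially an arbitrary convex function for continuous potentials, while Ma and Pollicott [11] found restrictions for Hölder potentials.

In this paper we solve the problem for distributions with bounded support and a density in $L^q$, $q>1$, among sequences that converge with error $O(\log p/p)$. The dimension and $q$ are allowed to depend on the sequence. Nothing remains of complete monotonicity except a quantitative form of log-convexity and a lower bound on the error. Necessity follows from an entropy inequality. For sufficiency we realize each supporting line of a convex function by its own subsystem, an idea also used in [10]. The difficulty here is to fit infinitely many subsystems into one finite dimension, with independent factors, total probability one and an $L^q$ density, while matching every integer radius exactly.

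As an application, we determine how far the integer radii restrict the other radii. The replica method extrapolates the Lyapunov exponent from integer radii [2, 3, 17], and Tanaka [16] gave unbounded scalar variables for which such an extrapolation is ambiguous. We show that, in the class above, the Lyapunov exponent can be any number less than $\log\rho_{1,\mu}$, whatever the higher integer radii are.

Section 2 collects the tools we need, and Section 3 reviews the $p$-radius. Section 4 states and proves the characterization. Section 5 applies it to the stability of switched linear systems.

## 2. Mathematical Preliminaries

Let $\mathbb N=\{1,2,\dots\}$. Vectors carry the Euclidean norm and matrices the induced norm. Inequalities between matrices are entrywise, so that $0\le A\le B$ implies $\|A\|\le\|B\|$. The spectral radius of $A$ is $\rho(A)$, and $\otimes$ is the Kronecker product. For $1<q\le\infty$ we write $q'$ for the conjugate exponent.

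### 2.1. Relative Entropy

Let $D(\nu\|\nu')=E_\nu[\log(d\nu/d\nu')]$ denote the relative entropy of two probability measures. The following facts are standard [4, 5]. They are the variational inequality, a consequence of the chain rule, and a consequence of the maximal entropy property of the Gaussian law.

**Lemma 2.1.**

1. For every $\nu$-integrable $\psi$ we have $E_\nu[\psi]\le D(\nu\|\nu')+\log E_{\nu'}[e^\psi]$.
2. Suppose that under both $\nu$ and $\nu'$ the variables $t_1,\dots,t_N$ are conditionally independent given $\Theta$, with conditional laws $\nu_i$ and $\nu_i'$. Then $D(\nu\|\nu')\ge\sum_iE_\nu[D(\nu_i\|\nu_i')]$.
3. If $\nu'$ has a density at most $b$ on $\mathbb R$ and $\nu$ has variance $v$, then $D(\nu\|\nu')\ge-\frac12\log(2\pi e\,b^2v)$.

### 2.2. Separated Vectors

**Lemma 2.2.** *For every $d\ge2$ there exist $c_d\in(0,1)$ and nonnegative unit vectors $u_1,u_2,\dots\in\mathbb R^d$ such that $u_l^\top u_{l'}\le1-c_d\,l^{-2/(d-1)}$ whenever $l'<l$.*

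*Proof.* For a small constant $c>0$, a union of $l-1$ caps of radius $c\,l^{-1/(d-1)}$ has less area than the nonnegative part of the sphere. Choose $u_l$ outside the caps centered at $u_1,\dots,u_{l-1}$, and use $1-u^\top u'=\|u-u'\|^2/2$. ∎

**Lemma 2.3.** *Let $v_i$ be unit vectors with $|v_i^\top v_j|\le1-\delta$ for $i\ne j$. For every unit vector $x$, at most one $i$ satisfies $(v_i^\top x)^2>1-\delta/2$.*

*Proof.* We have $(v_i^\top x)^2+(v_j^\top x)^2\le\|v_iv_i^\top+v_jv_j^\top\|=1+|v_i^\top v_j|\le2-\delta$. ∎

## 3. Joint Spectral Characteristics

Let $\mu$ be a probability distribution on $\mathbb R^{n\times n}$ with bounded support $\mathcal M$, and let $A,A_1,A_2,\dots$ be independent with law $\mu$. For real $s>0$ define

$$\rho_{s,\mu}=\lim_{N\to\infty}E[\|A_N\cdots A_1\|^s]^{1/(sN)},\qquad \log\rho_{0,\mu}=\lim_{N\to\infty}\frac1NE[\log\|A_N\cdots A_1\|].$$

The second quantity is the Lyapunov exponent. By Hölder's inequality, $\rho_{s,\mu}$ is nondecreasing in $s\ge0$. It is at most the joint spectral radius

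$$\hat\rho(\mathcal M)=\lim_{N\to\infty}\max_{M_i\in\mathcal M}\|M_N\cdots M_1\|^{1/N}.$$

**Proposition 3.1.**

1. *If $\mathcal M$ consists of nonnegative matrices, then $\rho_{p,\mu}=\rho(E[A^{\otimes p}])^{1/p}$ for every $p\in\mathbb N$* [13, Theorem 2.5].
2. *It holds that $\rho_{p,\mu}\to\hat\rho(\mathcal M)$ as $p\to\infty$* [12, Theorem 2.8].

We call $\mu$ *regular* if it has bounded support and a Lebesgue density in $L^q$ for some $q\in(1,\infty]$. In this case all radii are positive. Indeed, $\log\rho_{0,\mu}\ge\frac1nE[\log|\det A|]$, and $\log|\det A|$ is locally in $L^{q'}$.

We consider positive sequences $(r_p)_{p\in\mathbb N}$ that satisfy the following assumption.

**(R)** There is $r_\infty\in(0,\infty)$ such that $|r_\infty-r_p|=O(\log p/p)$.

The next lemma shows that (R) holds for a large class of distributions, including both examples in [14].

**Lemma 3.2.** *If $\mathcal M$ is a convex body and $\mu$ dominates a positive multiple of the Lebesgue measure on $\mathcal M$, then $(\rho_{p,\mu})$ satisfies (R).*

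*Proof.* Let $\mu$ dominate $b>0$ times the uniform distribution on $\mathcal M$. Let $\ell$ be a linear functional, and let $M^*$ maximize $|\ell|$ on $\mathcal M$. On the set $M^*+\frac1{4p}(\mathcal M-M^*)\subset\mathcal M$ we have $|\ell|\ge(1-\frac1{2p})|\ell(M^*)|$. Hence

$$E[|\ell(A)|^p]\ge b_p\max_{\mathcal M}|\ell|^p,\qquad b_p:=\tfrac b2(4p)^{-n^2}.$$

Applying this to one factor at a time gives $E[|u^\top A_N\cdots A_1v|^p]\ge b_p^N|u^\top M_N\cdots M_1v|^p$ for all $M_i\in\mathcal M$ and all vectors $u,v$. Thus $b_p^{1/p}\hat\rho(\mathcal M)\le\rho_{p,\mu}\le\hat\rho(\mathcal M)$. Finally $\hat\rho(\mathcal M)>0$, because $\mathcal M$ contains an invertible matrix. ∎

For a positive sequence $(r_p)$ put $\Lambda_0=0$, $\Lambda_p=p\log r_p$, and

$$\Delta_p=\Lambda_{p+1}-2\Lambda_p+\Lambda_{p-1},\qquad H_p=p\Lambda_{p+1}-(p+1)\Lambda_p .$$

The line through $(p,\Lambda_p)$ and $(p+1,\Lambda_{p+1})$ takes the value $-H_p$ at the origin. We have

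$$H_0=0,\qquad H_p-H_{p-1}=p\Delta_p,\qquad \log r_{p+1}-\log r_p=\frac{H_p}{p(p+1)}.\tag{1}$$

Multiplying $(r_p)$ by a constant changes neither $\Delta_p$ nor $H_p$.

**Lemma 3.3.** *If $r_p\to1$ and $\Delta_p>0$ for all $p$, then $H_p\le-\Lambda_p\le H_l-p\Lambda_l/l$ for $1\le p\le l$.*

*Proof.* By (1), $H_j$ is positive and increasing for $j\ge1$. Summing the last identity in (1) over $j\ge p$ gives $-\log r_p\ge H_p/p$. Summing it over $p\le j<l$ gives $\log r_l-\log r_p\le H_l/p$. ∎

## 4. Characterization of the Sequences of $p$-radii

The following theorem is our main result.

**Theorem 4.1.** *Let $(r_p)$ be a positive sequence satisfying (R). The following statements are equivalent.*

1. *There is a regular distribution $\mu$, on matrices of some size, such that $\rho_{p,\mu}=r_p$ for every $p\in\mathbb N$.*
2. *There is a regular distribution on positive matrices of some size such that $\rho(E[A^{\otimes p}])^{1/p}=r_p$ for every $p\in\mathbb N$.*
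3. *We have $\Delta_p>0$ for every $p\in\mathbb N$, and there are $c,C>0$ such that, for all large $p$,*

$$\Delta_p\ge p^{-C},\qquad r_\infty-r_p\ge c\,\frac{\log p}{p}.$$

The distributions in the second statement satisfy both hypotheses of the limit formula in [14].

**Example 4.2.** The uniform distribution on $[0,1]$ has $r_p^p=1/(p+1)$ and $\Delta_p\ge(p+1)^{-2}$. Consider instead

$$r_p^p=\frac1{p+1}\exp\Big(\frac{(-1)^p}{10(p+1)^2}\Big),\qquad p\in\mathbb N .$$

The third differences of this sequence alternate in sign for large $p$, so it is not the moment sequence of a scalar variable. However, (R) and the third statement hold, with $\Delta_p\ge\frac3{10}(p+1)^{-2}$. Hence it equals $\rho(E[A^{\otimes p}])$ for some bounded positive random matrix with a density.

We derive Theorem 4.1 from two stronger results. The first does not need (R).

**Theorem 4.3.** *Let $\mu$ be regular with density in $L^q$, and let $r_p=\rho_{p,\mu}$. Then $s\log\rho_{s,\mu}$ is strictly convex on $[0,\infty)$, and there is $c>0$ such that*

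$$\Delta_p\ge c\,e^{-2q'H_p}\qquad(p\in\mathbb N).\tag{2}$$

For the uniform distribution on $[0,1]$, with $q=\infty$, both sides of (2) are of order $p^{-2}$.

**Theorem 4.4.** *Let $r\colon[0,\infty)\to(0,\infty)$ be continuous, with $s\log r(s)$ strictly convex. Assume that $r_p=r(p)$ satisfies (R) and the third statement of Theorem 4.1. Then, for every finite set $Z\subset[0,\infty)$, there is a regular distribution $\mu$ on positive matrices of some size such that*

$$\rho_{s,\mu}=r(s)\qquad\text{for every }s\in\mathbb N\cup Z .$$

**Remark 4.5.** If $\Delta_p>0$ for all $p$ and $\gamma<\log r_1$, then there is a continuous function $r$ with $s\log r(s)$ strictly convex, $r(p)=r_p$ and $r(0)=e^\gamma$. To see this, assign the slope $\gamma$ to the point $(0,0)$. Assign to each point $(p,\Lambda_p)$ a slope strictly between those of the two adjacent chords, and join the points by strictly convex arcs with these end slopes. Finitely many further values can be prescribed in the same way, provided the slopes of consecutive chords remain strictly increasing and larger than $\gamma$.

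*Proof of Theorem 4.1.* We may assume $r_\infty=1$. The third statement implies the second by Remark 4.5, Theorem 4.4 and Proposition 3.1. The second implies the first by Proposition 3.1.

Assume the first statement. Then $\Delta_p>0$ by (2). Lemma 3.3 and (R) give $H_p=O(\log p)$, so (2) yields $\Delta_p\ge p^{-C}$ for some $C$ and all large $p$. Moreover, (1) and (2) show

$$H_p=\sum_{j\le p}j\Delta_j\ge\tfrac c2\,p^2e^{-2q'H_p}.$$

Therefore $-\Lambda_p\ge H_p\ge(1/q'-o(1))\log p$, which gives the lower bound on $1-r_p$. ∎

### 4.1. Proof of Theorem 4.3

By scaling we may assume that $\|A\|\le1$ almost surely. Let $\nu$ be the uniform distribution on the unit ball of $\mathbb R^{n\times n}$, and let $g=d\mu/d\nu\in L^q(\nu)$. Fix $N$ and put

$$X=\log\|A_N\cdots A_1\|,\qquad\varphi(s)=\frac1N\log E[e^{sX}],\qquad\eta(s)=s\varphi'(s)-\varphi(s).$$

The variable $X$ is almost surely finite and nonpositive. Hence $\varphi$ is convex and continuous on $[0,\infty)$ and smooth on $(0,\infty)$, and $\eta$ is nondecreasing.

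For $s>0$ let $\mu_s$ be the law on $N$-tuples with density $e^{sX-N\varphi(s)}$ with respect to $\mu^N$. Denote its expectation and variance by $E_s$ and $\operatorname{Var}_s$. Then

$$\operatorname{Var}_s(X)=N\varphi''(s),\qquad D(\mu_s\|\mu^N)=N\eta(s).$$

We estimate $D(\mu_s\|\nu^N)$ from both sides.

First let $G=\prod_ig(A_i)$, so that $D(\mu_s\|\nu^N)=N\eta(s)+E_s[\log G]$. If $q<\infty$, the first statement of Lemma 2.1 with $\psi=(q-1)\log G$ gives

$$(q-1)E_s[\log G]\le N\eta(s)+Nq\log\|g\|_q .$$

Hence

$$D(\mu_s\|\nu^N)\le Nq'\big(\eta(s)+\log\|g\|_q\big).\tag{3}$$

This inequality is immediate when $q=\infty$.

Next write $A_i=e^{t_i}\Theta_i$ with $\|\Theta_i\|=1$, and let $\Theta=(\Theta_1,\dots,\Theta_N)$. Then

$$X=t_1+\dots+t_N+\log\|\Theta_N\cdots\Theta_1\| .$$

Thus, given $\Theta$, the variables $t_i$ are independent not only under $\mu^N$ but also under $\mu_s$. If $v_i$ are their conditional variances under $\mu_s$, then $N\varphi''(s)\ge\sum_iE_s[v_i]$.

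Under $\nu^N$ the $t_i$ are independent of each other and of $\Theta$, with density $n^2e^{n^2t}\le n^2$ on $t\le0$. The last two statements of Lemma 2.1 and Jensen's inequality give

$$D(\mu_s\|\nu^N)\ge-\frac12\sum_iE_s[\log(2\pi e\,n^4v_i)]\ge-\frac N2\log\big(2\pi e\,n^4\varphi''(s)\big).$$

Combining this with (3), we obtain

$$\varphi''(s)\ge2c\,e^{-2q'\eta(s)},\qquad c:=(4\pi e\,n^4)^{-1}\|g\|_q^{-2q'}.$$

The constant $c$ does not depend on $N$.

Let $p\in\mathbb N$. For $0<s\le p$, convexity gives

$$\eta(s)\le\eta(p)\le p\varphi(p+1)-(p+1)\varphi(p)=:H_{p,N}.$$

Hence $\varphi''\ge2c\,e^{-2q'H_{p,N}}$ on $(0,p]$, and

$$\varphi(p+1)-2\varphi(p)+\varphi(p-1)\ge\int_{p-1}^p(s-p+1)\varphi''(s)\,ds\ge c\,e^{-2q'H_{p,N}}.$$

As $N\to\infty$ we have $\varphi(s)\to s\log\rho_{s,\mu}$ and $H_{p,N}\to H_p$. This proves (2). It also shows that $s\log\rho_{s,\mu}-c\,e^{-2q'H_p}s^2$ is convex on $[0,p]$ for every $p$, which gives strict convexity. ∎

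### 4.2. Proof of Theorem 4.4

We may assume $r_\infty=1$ and $0\in Z$. Put $\Lambda(s)=s\log r(s)$ and $\mathcal Z=\mathbb N\cup Z$. Since $\Lambda$ is strictly convex and $\Lambda(p)/p\to0$, it is strictly decreasing.

The idea is as follows. A scalar variable that equals $e^\sigma$ with probability $e^{-h}$, and is zero otherwise, has $s$th moment $e^{-h+\sigma s}$. A direct sum of such variables realizes the maximum of finitely many lines. To realize infinitely many, we replace the coordinate axes by the vectors of Lemma 2.2. At exponent $p$, polynomially many of these vectors behave as if they were orthogonal, and the others will have negligible probability. Each line receives a parameter $y_z$ that perturbs its slope, and a fixed point argument removes all errors at once.

Lemma 3.3 with $p=\lfloor\sqrt l\rfloor$, together with the hypotheses, shows that $\liminf H_l/\log l>0$. Hence there are $\alpha\in(0,1)$, $C\ge1$ and $l_0\ge2$ such that

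$$H_{p-1}\ge2\alpha\log p,\qquad\Delta_p\ge p^{-C},\qquad\Lambda_p\ge-C\log p\qquad(p\ge l_0).\tag{4}$$

Fix integers $k\ge2/\alpha$ and $K>(k+1)C/\alpha$, and put $d=4K+1$. Let $J>l_0$ be a large power of two, to be chosen later.

For an integer $l\ge J$, let $L_l(s)=-h_l+\sigma_ls$ be the line through $(l,\Lambda_l)$ with slope $\sigma_l=(\Lambda_{l+1}-\Lambda_{l-1})/2$. Then

$$h_l=\tfrac12(H_{l-1}+H_l)\ge2\alpha\log l .$$

We let the parameter $y_l$ range over $[-\zeta_l,\zeta_l]$, where $\zeta_l=\frac18l^{-C-1}$.

**Lemma 4.6.** *For $l\ge J$ we have $\sigma_l+y_l<0$. If $p>l_0$ is an integer, and either $p\ne l$ or $y_l=-\zeta_l$, then*

$$L_l(p)+y_lp\le\Lambda_p-\tfrac18(p+1)^{-C}.$$

*Proof.* The first claim follows from $\sigma_l=\Lambda_{l+1}-\Lambda_l-\Delta_l/2<-\zeta_l$. The second is clear when $p=l$.

Let $p\ne l$ and $a=\Lambda_p-L_l(p)$. Convexity gives $a\ge|p-l|\Delta_l/2$. Since $p\le2l|p-l|$, it follows that $y_lp\le a/2$.

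The sequence $\Lambda_j-L_l(j)$ is nonnegative. Comparing its terms at $p$ and $p\mp1$, we obtain

$$a\ge\Lambda_p-\Lambda_{p-1}-\sigma_l\ge\tfrac12\Delta_{p-1}\quad(l<p),\qquad a\ge\sigma_l-(\Lambda_{p+1}-\Lambda_p)\ge\tfrac12\Delta_{p+1}\quad(l>p).$$

Thus $a-y_lp\ge a/2\ge\frac14(p+1)^{-C}$. ∎

The numbers $e^{-h_l}$ need not be summable, so they cannot serve as probabilities. We therefore realize $L_l$ by a word of length $k$, in which $k-1$ letters are shared with many other lines.

Let $u_l\in\mathbb R^d$ be as in Lemma 2.2, and put $\Pi_l=u_lu_l^\top$. Let $m(l)$ be the largest power of two not exceeding $l$. With the standard basis $e_i$ of $\mathbb R^k$, put

$$S=\sum_{i<k}e_{i+1}e_i^\top,\qquad T=e_1e_k^\top .$$

Define a random matrix $M$ of size $kd^2$ as follows.

- For each power of two $m\ge J$, it equals $F_m=S\otimes\Pi_m\otimes I_d$ with probability $m^{-\alpha}$.
- For each integer $l\ge J$, it equals $W_l=e^{k(\sigma_l+y_l)}\,T\otimes\Pi_{m(l)}\otimes\Pi_l$ with probability $e^{-kh_l}m(l)^{\alpha(k-1)}$.
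- With the remaining probability it equals zero.

We call $m$ and $l$ the *indices* of $F_m$ and $W_l$. The probability of $W_l$ is at most $l^{-\alpha k}\le l^{-2}$. Hence there is a constant $C_1$, depending only on $\alpha$, such that

$$\operatorname{Prob}(M\text{ has index at least }R)\le C_1R^{-\alpha}\qquad(R\ge1).\tag{5}$$

In particular, $M$ is well defined for large $J$. It is nonnegative and has norm at most one. Let $M_1,M_2,\dots$ be independent copies of $M$.

**Lemma 4.7.** *There is an integer $p_0>\max(l_0,\max Z)$, independent of $J$ and of the parameters $y_l$, with the following property. If $p\ge p_0$ is an integer, and either $p<J$ or $y_p=-\zeta_p$, then*

$$E[\|M_k\cdots M_1x\|^p]\le\exp\Big(k\Lambda_p-\frac k{16}(p+1)^{-C}\Big)\|x\|^p\qquad\text{for every }x .$$

*Proof.* Let $\|x\|=1$ and $\delta=c_dp^{-1/2}$. By the choice of $d$, any two of the vectors $u_l$ with $l\le p^K$ have inner product in $[0,1-\delta]$.

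A product of $k$ factors from $\{S,T\}$ vanishes unless exactly one factor is $T$. In that case it equals $e_ie_i^\top$, where $i$ is determined by the position of $T$. We divide the words $M_k\cdots M_1$ with nonzero product into three groups.

The first group consists of the words containing an index larger than $p^K$. By (5), they contribute at most $kC_1p^{-K\alpha}$ to the expectation.

The second group consists of the remaining words in which the projections in the second Kronecker factor are not all equal. Two adjacent projections then differ, so the product has norm at most $1-\delta$.

Each word in the third group consists of one letter $W_l$ with $l\le p^K$ and $k-1$ letters $F_{m(l)}$. It has probability $e^{-kh_l}$, and its product is

$$e^{k(\sigma_l+y_l)}v_{i,l}v_{i,l}^\top,\qquad v_{i,l}=e_i\otimes u_{m(l)}\otimes u_l .\tag{6}$$

Different words give different pairs $(i,l)$. By Lemma 2.3, all but at most one of these products map $x$ to a vector of norm at most $(1-\delta/2)^{1/2}$. The exceptional word contributes at most $\exp(k(L_l(p)+y_lp))$.

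Adding the contributions and using Lemma 4.6, we bound the expectation by

$$\exp\Big(k\Lambda_p-\frac k8(p+1)^{-C}\Big)+kC_1p^{-K\alpha}+e^{-c_d\sqrt p/4}.$$

By (4), the asserted bound exceeds the first term by at least a constant times $p^{-(k+1)C}$. Since $K\alpha>(k+1)C$, this absorbs the other two terms for all large $p$. ∎

Now fix $J\ge p_0$ so large that $C_1J^{-\alpha}\le\frac12e^{\Lambda(p_0)}$. By (5), this bounds the probability that $M\neq0$. Since $\Lambda$ is decreasing, we obtain

$$E[\|M_k\cdots M_1x\|^s]\le\big(\tfrac12e^{\Lambda(s)}\big)^k\|x\|^s\qquad(0<s\le p_0).\tag{7}$$

We treat the finite set $\mathcal Z_0=\mathcal Z\cap[0,J)$ by a direct sum. For $z\in\mathcal Z_0$, let $L_z(s)=-h_z+\sigma_zs$ be a supporting line of $\Lambda$ at $z$. For $z=0$ we take $h_0=0$ and $\sigma_0=\log r(0)$. Strict convexity gives $h_z>0$ for $z>0$.

The function $\Lambda-L_z$ is convex and vanishes only at $z$. Hence there is $\zeta\in(0,1)$ such that

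$$L_z(s)+\zeta s\le\Lambda(s)-\zeta\qquad(z\in\mathcal Z_0,\ s\in\mathcal Z\setminus\{z\}).\tag{8}$$

For $z\in\mathcal Z_0$ put $\zeta_z=\zeta$, and let $y_z\in[-\zeta_z,\zeta_z]$. Let $B_z$ equal $e^{\sigma_z+y_z}$ with probability $e^{-h_z}$, and zero otherwise. Then $E[B_z^s]=\exp(L_z(s)+y_zs)$ for $s>0$.

Let $n=kd^2+|\mathcal Z_0|$, and let $U$ be uniformly distributed on $(0,1)^{n\times n}$. Take $M$, the $B_z$ and $U$ independent. For a small constant $\varepsilon_0>0$, put $\varepsilon=\varepsilon_0\,i^{-C-1}$ if $M$ has index $i$, and $\varepsilon=\varepsilon_0$ if $M=0$. Finally define

$$A^0=\operatorname{diag}\big(M,(B_z)_{z\in\mathcal Z_0}\big),\qquad A=(1-\varepsilon)A^0+\varepsilon^2U .\tag{9}$$

We write $\mu_y$ for the law of $A$, where $y$ belongs to

$$Y=\prod_{z\in\mathcal Z}[-\zeta_z,\zeta_z].$$

**Lemma 4.8.** *Each $\mu_y$ is a regular distribution on positive matrices.*

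*Proof.* Positivity and boundedness are clear. Given $M$ and the $B_z$, the matrix $A$ is uniform on a cube of side $\varepsilon^2$. By Minkowski's inequality, its density has $L^q$-norm at most $E[\varepsilon^{-2n^2/q'}]$. By (5), this is finite when $q'>2n^2(C+1)/\alpha$. ∎

The next lemma controls the effect of the smoothing in (9). Its proof uses a stochastic Lyapunov function of the form introduced in [14, Section 5].

**Lemma 4.9.** *Let $s>0$ and $0<\vartheta\le1$. Assume that $E[\|M_k\cdots M_1x\|^s]\le\vartheta^k\|x\|^s$ for every $x$, and that $E[B_z^s]\le\vartheta$ for every $z\in\mathcal Z_0$. Then*

$$\rho_{s,\mu_y}^s\le\vartheta+n\vartheta^{-k}(n^2\varepsilon_0)^s .$$

*Proof.* Write $x=(x',(x_z))\in\mathbb R^n$ according to the blocks of $A^0$, and put

$$V(x)=\sum_{i=0}^{k-1}\vartheta^{-i}E[\|M_i\cdots M_1x'\|^s]+\sum_{z\in\mathcal Z_0}|x_z|^s .$$

The assumptions give $E[V(A^0x)]\le\vartheta V(x)$. Moreover,

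$$n^{-s}\|x\|^s\le V(x)\le n\vartheta^{-k}\|x\|^s .$$

The function $V$ is homogeneous of degree $s$. It is convex if $s\ge1$ and subadditive if $s\le1$. In both cases $V((1-\varepsilon)a+\varepsilon b)\le V(a)+V(b)$. Since $\|U\|\le n$, we obtain

$$E[V(Ax)]\le E[V(A^0x)]+E[V(\varepsilon Ux)]\le\big(\vartheta+n\vartheta^{-k}(n^2\varepsilon_0)^s\big)V(x).$$

Iterating this inequality proves the claim. ∎

We can now show that each parameter controls the corresponding radius, whatever the other parameters are.

**Proposition 4.10.** *If $\varepsilon_0$ is small enough, then the following hold for all $y\in Y$ and $z\in\mathcal Z$.*

1. *If $y_z=\zeta_z$, then $\rho_{z,\mu_y}\ge r(z)$.*
2. *If $y_z=-\zeta_z$, then $\rho_{z,\mu_y}\le r(z)$.*

*Proof.* For the first statement we use $A\ge(1-\varepsilon)A^0\ge0$. If $z\in\mathcal Z_0$, the diagonal entry $B_z$ gives

$$\rho_{z,\mu_y}\ge(1-\varepsilon_0)e^{y_z}r(z).$$

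This includes $z=0$, because $B_0$ is deterministic. If $z=l\ge J$, we keep only the event that the word $W_lF_{m(l)}^{k-1}$ is repeated. By (6) and $m(l)>l/2$, this gives

$$\rho_{l,\mu_y}\ge\big(1-\varepsilon_0(l/2)^{-C-1}\big)e^{y_l}r(l).$$

If $\varepsilon_0\le\min(\zeta/2,\,2^{-C-5})$, the first factor is at least $1-\zeta_z/2$ in both cases. The statement follows from $(1-\zeta_z/2)e^{\zeta_z}\ge1$.

For the second statement, first let $z>0$. By Lemma 4.7, (7) and (8), the assumptions of Lemma 4.9 hold with $s=z$ and

$$\vartheta=\exp\big(\Lambda(z)-\kappa(z+1)^{-C}\big).$$

Here $\kappa>0$ is a constant independent of $z$, $y$ and $\varepsilon_0$. By (4), both $\vartheta$ and $e^{\Lambda(z)}-\vartheta$ are bounded below by a constant times a fixed negative power of $z+1$. The positive elements of $\mathcal Z$ are bounded away from zero. Hence one sufficiently small $\varepsilon_0$ gives

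$$n\vartheta^{-k}(n^2\varepsilon_0)^z\le e^{\Lambda(z)}-\vartheta$$

for all of them. Lemma 4.9 then shows $\rho_{z,\mu_y}\le r(z)$.

Finally let $z=0$ and $y_0=-\zeta$. Since $h_{z'}>0$ for $z'>0$, we can fix $s\in(0,1)$ so small that

$$\vartheta:=e^{(\sigma_0-\zeta)s}\ge\max\Big(\tfrac12,\ \max_{z'\in\mathcal Z_0\setminus\{0\}}e^{L_{z'}(s)+\zeta s}\Big).$$

By (7), Lemma 4.9 applies with these $s$ and $\vartheta$. For small $\varepsilon_0$ it gives $\rho_{0,\mu_y}\le\rho_{s,\mu_y}\le e^{\sigma_0}=r(0)$. ∎

Now we complete the proof of Theorem 4.4. Fix $\varepsilon_0$ as in Proposition 4.10. Since $\zeta_l\to0$, the set $Y$ is compact and convex in the supremum norm.

The probabilities in the construction do not depend on $y$. Therefore, if $\|y-\tilde y\|_\infty=t$, the corresponding random matrices can be coupled so that $e^{-kt}A\le\tilde A\le e^{kt}A$. It follows that

$$\Phi_z(y):=\log\rho_{z,\mu_y}-\log r(z)$$

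is Lipschitz in $y$ with constant $k$, for every $z\in\mathcal Z$.

Consider the map of $Y$ into itself that replaces each $y_z$ by the point of $[-\zeta_z,\zeta_z]$ nearest to $y_z-\Phi_z(y)$. It is continuous, so it has a fixed point $y$ by Schauder's theorem. At this point, $\Phi_z(y)>0$ would force $y_z=-\zeta_z$, and $\Phi_z(y)<0$ would force $y_z=\zeta_z$. Both contradict Proposition 4.10. Hence $\rho_{z,\mu_y}=r(z)$ for every $z\in\mathcal Z$. Together with Lemma 4.8, this proves the theorem. ∎

## 5. Almost Sure Stability of Switched Linear Systems

Consider the system $x(N)=A_Nx(N-1)$, where the $A_N$ are independent with law $\mu$. By the theorem of Furstenberg and Kesten [6], $\|A_N\cdots A_1\|^{1/N}\to\rho_{0,\mu}$ almost surely. The system is therefore almost surely exponentially stable if and only if $\rho_{0,\mu}<1$.

For a regular distribution $\mu_0$, let $\mathcal F(\mu_0)$ be the class of regular distributions, on matrices of any size, that have the same $p$-radius as $\mu_0$ for every $p\in\mathbb N$. By Proposition 3.1, the supports of all its members have the same joint spectral radius. The next theorem shows how little else they share.

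**Theorem 5.1.** *Let $\mu_0$ be regular, and assume that its $p$-radii satisfy (R).*

1. *The Lyapunov exponents of the members of $\mathcal F(\mu_0)$ are exactly the real numbers less than $\log\rho_{1,\mu_0}$.*
2. *Let $r\colon[0,\infty)\to(0,\infty)$ be continuous, with $s\log r(s)$ strictly convex and $r(p)=\rho_{p,\mu_0}$ for $p\in\mathbb N$. For every $\epsilon>0$ there is $\mu\in\mathcal F(\mu_0)$ such that $|\rho_{s,\mu}-r(s)|<\epsilon$ for all $s\ge0$.*

*In both statements the distributions can be chosen on positive matrices.*

*Proof.* By Theorem 4.1, the $p$-radii of $\mu_0$ satisfy the hypotheses of Theorem 4.4.

Every regular $\mu$ has $0<\rho_{0,\mu}\le\rho_{1/2,\mu}<\rho_{1,\mu}$, where the last inequality follows from Theorem 4.3. Conversely, every $\gamma<\log\rho_{1,\mu_0}$ is attained, by Remark 4.5 and Theorem 4.4 with $Z=\{0\}$. This proves the first statement.

In the second statement, $r$ is continuous, increasing and bounded. Hence there is a finite set $Z\ni0$ such that $r$ varies by less than $\epsilon$ between consecutive points of $\mathbb N\cup Z$. Apply Theorem 4.4 and use the monotonicity of $\rho_{s,\mu}$ in $s$. ∎

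**Corollary 5.2.** *Let $\mu_0$ be as in Theorem 5.1. All members of $\mathcal F(\mu_0)$ give almost surely exponentially stable systems if and only if $\rho_{1,\mu_0}\le1$. If $\rho_{1,\mu_0}>1$, then $\mathcal F(\mu_0)$ contains distributions with negative Lyapunov exponent and distributions with positive Lyapunov exponent.*

Thus, without knowledge of the dimension, the higher integer radii add nothing to the first mean test for almost sure stability.

**Example 5.3.** Let $\mu_0$ be the uniform distribution on $[0,1]$, the first example in [14]. Its Lyapunov exponent is $-1$, and $\rho_{1/2,\mu_0}=4/9$. Now consider all regular distributions on positive matrices that satisfy

$$\rho(E[A^{\otimes p}])=\frac1{p+1}\qquad(p\in\mathbb N).$$

By Theorem 5.1, their Lyapunov exponents fill the interval $(-\infty,-\log2)$.

Their radii of order $1/2$ fill the interval $(3/8,1/2)$. Indeed, writing $\Lambda(s)=s\log\rho_{s,\mu}$, the slopes of consecutive chords are strictly increasing exactly when

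$$\tfrac32\Lambda_1-\tfrac12\Lambda_2<\Lambda(\tfrac12)<\tfrac12\Lambda_1 .$$

This condition is necessary by Theorem 4.3 and sufficient by Remark 4.5 and Theorem 4.4.

**Remark 5.4.** The ambiguity is not caused by a singularity between the integers. The support of each $\mu_y$ contains an open set of positive matrices, so it generates a strongly irreducible and proximal semigroup. Since the density is in $L^q$, a small positive power of $\|A^{-1}\|$ is integrable. Hence $\rho_{s,\mu_y}$ is analytic on $(0,\infty)$ by [7, Theorem A].

## 6. Conclusion and Discussion

We characterized the sequences of $p$-radii of distributions with bounded support and a density in $L^q$ for some $q>1$, among the sequences that converge with error $O(\log p/p)$. Every such sequence of radii also comes from positive matrices, and so appears in the limit formula for the joint spectral radius. We also showed that strict convexity is the only further restriction on the Lyapunov exponent and on any finite set of non-integer radii.

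Two questions remain open. The first concerns the dimension. In our construction it depends on the sequence and on the prescribed values, and $q$ is close to one. We do not know which sequences occur in a fixed dimension $n\ge2$. The second concerns assumption (R). Inequality (2) holds without it, but our construction uses it to make the unresolved subsystems negligible. It would be interesting to know whether (2) is also sufficient for sequences that converge more slowly, such as those coming from densities that vanish to infinite order at the boundary of their support.
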